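# How accurately can the KL divergence of a Mutual Hazard Network be computed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual Hazard Networks are fitted to tumor data by minimizing a Kullback-Leibler (KL) divergence. To reach hundreds of events, Pfahler et al. replace it by a shifted KL divergence evaluated on a tensor train. We determine how accurate any substitute can be in the worst case over networks. Suppose there are $d$ events and the absolute log-influences on each event sum to at most $\beta\le1$. We attain the error $O(\beta^2d)$ in polynomial time, up to a prescribed numerical tolerance, and any fixed accuracy in randomized time $e^{O(\beta^2d)}\mathrm{poly}(d)$. We prove matching conditional lower bounds for an error equal to a small constant times $\beta^2d$. If $\beta^2d\ge d^\epsilon$, this error is not attainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If $\beta^2d\gg\log d$, it is not attainable in time $e^{o(\beta^2d)}$, assuming the Gap Exponential Time Hypothesis and a mild regularity condition on $\beta$. The lower bounds hold for every efficiently generated sequence of datasets in which tumors carry a constant fraction of the events on average and rarely carry almost all of them.

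## I. Introduction

### A. Motivation

Many statistical models on large state spaces are easy to simulate but expensive to compare with data. An example from oncology is the Mutual Hazard Network (MHN) [2], which describes the accumulation of $d$ genetic events in a tumor. Its parameters $\theta$ define a distribution $\mathbf q_\theta$ on $\{0,1\}^d$. They are fitted to a data distribution $\mathbf p$ by minimizing

$$D_{\rm KL}(\mathbf p\|\mathbf q_\theta)=\sum_xp_x\log\frac{p_x}{q_\theta(x)}.\tag{1}$$

Known exact methods for Eq. (1) have exponential cost. Tensor-train (TT) approximations of fixed rank have polynomial cost [3], but they can contain negative entries. Pfahler et al. [1] introduced the shifted KL (sKL) divergence, which remains defined for such entries. They observed for $d=20$ that it approaches Eq. (1) as the rank grows, and they anticipate applications with up to 800 events.

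How close to Eq. (1) can this program come at polynomial cost? One could try better shift parameters, another tensor format, or an entirely different substitute.

Here, we prove a limit that applies to all of these, and we show that it is attained. The relevant quantity is the *interaction strength*

$$\beta(\theta)=\max_i\sum_{j\ne i}|\theta_{ij}|.$$

Consider the networks with $\beta(\theta)\le\beta$, where $d^{-1/2+\epsilon}\le\beta\le1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest error that can be guaranteed for them in polynomial time has order $\beta^2d$. Under a stronger standard hypothesis, the time needed for a smaller error is exponential in $\beta^2d$. Thus even interactions that tend to zero can make the objective intractable.

The data in our lower bound are fixed in advance, subject to a condition on the number of events per tumor, and only the network varies. This is the situation of an optimizer. The data may even be sampled from a model without any interactions.

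### B. Related work

The likelihood of a tumor with $m$ events can be computed exactly in time $2^m\mathrm{poly}(d)$ by restricting the state space [4]. Gotovos et al. [5] estimate its gradient with a Markov chain on event orders and leave the mixing time open. We are not aware of an earlier hardness result for the MHN likelihood, or of a polynomial-time approximation with a proven error of second order in the interactions and linear in $m$.

MHNs are special continuous-time Bayesian networks [6]. Sturlaugson and Sheppard [7] proved that exact and approximate inference in that larger class is NP-hard. This is the closest earlier lower bound known to us. It does not address proportional hazards with weak interactions, prescribed data, or the optimal error. Mean-field methods [8], importance sampling [9], and weak-coupling expansions [10] have been developed for the same class. Error bounds for weakly coupled static models are given in [11, 12].

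We borrow several ideas. Our approximation is in the spirit of Plefka's expansion [13], and its analysis uses a standard decoupling argument [14, Sec. 6.1]. Encoding MAX-CUT in a partition function is classical [15]. The observation that many independent events act as a clock is due to [5]. We use such a clock to amplify weak interactions.

Section II contains the approximation and the lower bounds. Section III applies them to the sKL divergence, and Sec. IV discusses what remains open. The proofs are in Appendix A, with the details of a quadrature in Appendix B.

## II. Theory

### A. Setting

An MHN is a continuous-time Markov chain on $\{0,1\}^d$ that starts at $0$. In state $y$, an absent event $i$ occurs at rate

$$\lambda_i\exp\Big(\sum_{j\ne i}\theta_{ij}y_j\Big),\qquad\lambda_i=e^{\theta_{ii}}.$$

Events are irreversible. The vector $\mathbf q_\theta$ is the law of the state at an independent exponential time with mean 1. We call $\lambda_i$ the base rate of event $i$, and we write $\mathbf q_0$ for the distribution with the same base rates and no interactions.

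For a tumor $x$, let $S$ be its set of present events, and put

$$m=|x|=|S|,\qquad\rho=1+\sum_{i\notin S}\lambda_i.$$

### B. A positive approximation

Let $\psi(u)=u/(e^u-1)$, with $\psi(0)=1$. For $t>0$ define

$$c_i(t)=\begin{cases}\psi(\lambda_it)/t,&i\in S,\\-\lambda_i,&i\notin S,\end{cases}\qquad h_j(t)=\sum_{i\ne j}\theta_{ij}c_i(t).$$

Our approximation of $q_\theta(x)$ is the one-dimensional integral

$$\hat q_\theta(x)=\int_0^\infty dt\;e^{-\rho t}\prod_{j\in S}\lambda_j\,\frac{e^{h_j(t)t}-e^{-\lambda_jt}}{\lambda_j+h_j(t)}.\tag{2}$$

A fraction with zero denominator is defined by continuity. Every factor is positive, so no shift is needed.

**Theorem 1.** *If $\beta=\beta(\theta)\le1/32$, then for arbitrary base rates and every tumor $x$ with $m$ events,*

$$-20\beta^2m\le\log\frac{q_\theta(x)}{\hat q_\theta(x)}\le250\beta^2m.$$

The network may contain cycles, and a single event may influence all others. The integrand also provides a proposal distribution for importance sampling. In the next theorem we count arithmetic operations, evaluations of $\exp$ and $\log$, and draws of uniform random numbers.

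**Theorem 2.** *Let $\theta$ be arbitrary, $\beta=\beta(\theta)$, $m=|x|$, and $0<\delta<1$. Then $\log q_\theta(x)$ can be computed*

1. *to within $250\beta^2m+\delta$, deterministically, with $\mathrm{poly}(d,1/\delta)$ operations;*
2. *to within $\delta$, with probability at least $3/4$, with $e^{1020\beta^2m}\,\mathrm{poly}(d,1/\delta)$ operations.*

We have not optimized the constants. The corresponding statements for Eq. (1) follow by treating each tumor in the dataset, taking medians of repeated runs in part 2.

### C. Lower bounds

In this subsection, the numbers $p_x$ and $e^{\theta_{ij}}$ are rational, and $\mathbf p$ is given as a list. Algorithms may be randomized and must succeed with probability $3/4$. The bound $\beta=\beta(d)\in(0,1]$ is rational and computable in time $\mathrm{poly}(d)$.

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [16, 17]. It concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $\gamma>0$, no algorithm running in time $2^{o(n)}$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $\gamma$ of the clauses.

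For a function $s=s(d)$, we call a task *hard at scale $s$* if both of the following statements hold.

* **(H1)** If $s\ge d^\epsilon$ for some $\epsilon>0$ and all large $d$, the task has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
* **(H2)** If $s/\log d\to\infty$ and $s(d+1)=O(s(d))$, the task has no algorithm running in time $e^{o(s)}$ unless Gap-ETH fails.

A sequence of data distributions, one for each $d$, is *nondegenerate* if there is an $a>0$, and for each $w>0$ there is an $\alpha>0$, such that for all large $d$

$$\sum_xp_x|x|\ge ad,\qquad\sum_{|x|>(1-\alpha)d}p_x\le w.\tag{3}$$

This condition involves only the numbers of events. It places no restriction on which events occur together.

**Theorem 3.** *Fix any nondegenerate sequence of data distributions $\mathbf p$ that can be generated in time $\mathrm{poly}(d)$. There are constants $c,\lambda>0$ such that each of the following tasks, for input $\theta$ with $\beta(\theta)\le\beta$, is hard at scale $\beta^2d$:*

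1. *computing $D_{\rm KL}(\mathbf p\|\mathbf q_\theta)$ to within $c\beta^2d$;*
2. *computing every derivative $\partial D_{\rm KL}(\mathbf p\|\mathbf q_\theta)/\partial\theta_{ij}$, $i\ne j$, to within $c\beta$.*

*This holds even if all base rates lie in $\{\lambda,1\}$, each event is influenced by at most two others, and no event both exerts and receives an influence.*

One might expect weak interactions to be harmless if every event has few neighbors, as they are for the Ising model. Our last theorem shows that this fails for MHNs when base rates may be small. It also covers tumors with $m\ll d$.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Fix any sequence of tumors $x$ with $m=|x|\le d/2$ that can be generated in time $\mathrm{poly}(d)$. Computing $\log q_\theta(x)$ to within $c\beta^2m$, for input $\theta$ with $\beta(\theta)\le\beta$, is hard at scale $\beta^2m$. This holds even if all base rates lie in $\{1/d,1\}$ and each event interacts with at most $C$ others.*

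The mechanism behind both theorems is the identity

$$\frac12\sum_{\sigma=\pm1}(1+\sigma by_j)(1\pm\sigma by_{j'})=1\pm b^2y_jy_{j'}.\tag{4}$$

It allows the total rate of the absent events to encode a quadratic form, with relative size $b^2$. The likelihood contains the inverse of the total rate once for each of the $m$ transitions, including transitions of events that have no interactions. The effect on the log-likelihood therefore has size $b^2m$. This outweighs the entropy of a small multiple of $b^2m$ event times, and these times then solve an optimization problem.

## III. Application

### A. Tensor trains and the sKL divergence

The method of [1] computes a TT approximation $\tilde{\mathbf q}$ of $\mathbf q_\theta$ and evaluates

$$D_{\rm sKL}(\mathbf p\|\tilde{\mathbf q})=\sum_x(p_x+\varepsilon_x)\log\frac{p_x+\varepsilon_x}{\tilde q(x)+\varepsilon_x}.$$

Consider any implementation whose total cost at rank $r=r(d)$, including the choice of the shifts $\varepsilon_x$, is polynomial in $d$ and $r$. Suppose that, for the data and networks of Theorem 3, it guarantees

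$$|D_{\rm sKL}(\mathbf p\|\tilde{\mathbf q})-D_{\rm KL}(\mathbf p\|\mathbf q_\theta)|\le c\beta^2d.$$

Then Gap-ETH excludes $r=e^{o(\beta^2d)}$ in the range of (H2). For constant $\beta$, subexponential ranks therefore leave a worst-case error proportional to $d$. This applies to the static and dynamic shifts of [1] and to every other efficient choice.

On the other hand, Theorem 2 gives any inverse-polynomial accuracy in polynomial time when $\beta^2d=O(\log d)$. Under Gap-ETH, the boundary of tractability thus lies at interaction strengths of order $\sqrt{(\log d)/d}$.

### B. Sampled data

Consider a ground-truth MHN whose transition rates all lie between two positive constants $r_1$ and $r_2$. At time $t$, its number of events lies stochastically between $\mathrm{Bin}(d,1-e^{-r_1t})$ and $\mathrm{Bin}(d,1-e^{-r_2t})$. Hence

$$\mathbb E|x|\ge\frac{r_1d}{1+r_1},\qquad\Pr\big(|x|>(1-\alpha)d\big)\le\alpha^{1/r_2}+o(1).$$

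For each fixed $w$, a sample of growing size therefore satisfies Eq. (3), for suitable $a$ and $\alpha$, with probability tending to one. Our reduction uses Eq. (3) for only one value of $w$. It consequently works on almost all such samples of polynomial size, including samples from the model $\theta=0$.

## IV. Summary and Outlook

For $d^{-1/2+\epsilon}\le\beta\le1$ and nondegenerate data, the quantity $\beta^2d$ governs both the best polynomial-time error and the exponent of the time needed to improve on it. The upper bounds follow from the explicit integral (2). The lower bounds are conditional as stated in (H1) and (H2), and they apply to every substitute for the KL divergence.

The lower bounds concern guarantees over a class of networks. The hard networks need not be close to a minimizer of Eq. (1), so our results do not rule out successful learning and do not conflict with the experiments in [1]. It remains open whether the same limit holds near the best fit. We also leave open the optimal error for $\beta\gg1$ and the practical accuracy of Eq. (2), which we have not tested numerically.

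## Appendix A: Proofs

### 1. Preliminaries

If $m=0$, then $q_\theta(x)=q_0(x)=\hat q_\theta(x)=1/\rho$. We therefore assume $m\ge1$ in all estimates for a single tumor.

Let $\mathbf Q$ be the transition-rate matrix. Summing over the chains $0=y^0<\dots<y^m=x$ that add one event at a time gives [5, Prop. 2]

$$q_\theta(x)=\sum_{y^0<\dots<y^m}\frac{\prod_{l=1}^m\mathbf Q_{y^l,y^{l-1}}}{\prod_{l=0}^m(1-\mathbf Q_{y^l,y^l})}.\tag{A1}$$

Dynamic programming evaluates this sum with $2^m\mathrm{poly}(d)$ operations. Removing the interactions changes the logarithm of each factor by at most $\beta(\theta)$ and leaves the factor with $l=0$ unchanged. Thus

$$|\log q_\theta(x)-\log q_0(x)|\le2\beta(\theta)m.\tag{A2}$$

Define

$$F(t)=\prod_{j\in S}(1-e^{-\lambda_jt}),\qquad J(r)=\int_0^\infty e^{-rt}F(t)\,dt,$$

so that $q_0(x)=J(\rho)$. Let $\pi$ be the joint law of the observation time $t$ and the event times $(T_j)_{j\in S}$ in the model without interactions, conditioned on observing $x$. Its density on $0\le T_j\le t$ is

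$$\frac{e^{-\rho t}}{q_0(x)}\prod_{j\in S}\lambda_je^{-\lambda_jT_j}.$$

From $\psi(u)=\frac u2\coth\frac u2-\frac u2$ we obtain $-1\le\psi'\le0$ on $\mathbb R$, and $\max(0,1-u/2)\le\psi(u)\le1$ for $u\ge0$. Moreover,

$$u\psi'(u)=\psi(u)-\frac{(u/2)^2}{\sinh^2(u/2)},$$

so $|u\psi'(u)|\le1$ for $u\ge0$.

### 2. Proof of Theorem 1

Put $T_i=t$ for $i\notin S$, and let $a_i(s)=\sum_{j\in S\setminus\{i\}}\theta_{ij}\mathbf 1[T_j<s]$. Comparing the densities of a trajectory with and without interactions gives $q_\theta(x)=q_0(x)\,\mathbb E_\pi e^H$, where

$$H=\sum_{i\in S}a_i(T_i)-\sum_{i=1}^d\lambda_i\int_0^{T_i}(e^{a_i(s)}-1)\,ds.$$

Direct integration gives $\hat q_\theta(x)=q_0(x)\,\mathbb E_\pi e^{\hat H}$, where $\hat H=\sum_{j\in S}h_j(t)(t-T_j)$. Let $\nu$ be the probability law proportional to $e^{\hat H}\pi$. Then

$$q_\theta(x)/\hat q_\theta(x)=\mathbb E_\nu V,\qquad V=e^{H-\hat H}.$$

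With $K=m+\rho t$, we have

$$|\hat H|\le t\sum_{j\in S}|h_j|\le\beta t\sum_i|c_i|\le\beta K.\tag{A3}$$

*The observation time.* For $\kappa\ge1$, concavity gives $F(\kappa t)\le\kappa^mF(t)$, and hence $J(r/\kappa)\le\kappa^{m+1}J(r)$. By Eq. (A3),

$$\mathbb E_\nu e^{\rho t/4}\le e^{2\beta m}\frac{J((3/4-\beta)\rho)}{J((1+\beta)\rho)}\le e^{m/16}\Big(\frac{33}{23}\Big)^{m+1}\le e^m.\tag{A4}$$

Jensen's inequality now yields

$$\mathbb E_\nu K\le5m,\qquad\mathbb E_\nu e^{uK}\le e^{5um}\quad(0\le u\le1/4).\tag{A5}$$

*The event times.* We condition on $t$ until Eq. (A8). Under $\nu$, the times $T_i$, $i\in S$, are independent, with densities proportional to $e^{-\mu_iT_i}$ on $[0,t]$. Here $\mu_i=\lambda_i+h_i$ may have either sign. Put $Y_i=\mu_iT_i$ if $\mu_i\ge0$, and $Y_i=|\mu_i|(t-T_i)$ otherwise. Each $Y_i$ is nonnegative and stochastically dominated by an exponential variable of mean 1.

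For $i\in S$ and $0\le s\le t$, define

$$G_i(T_i,s)=\mathbf 1[s<T_i]-\mu_i(T_i-s)_+-\psi(\mu_it)\frac{t-s}t.$$

The identity $\int_s^t(1-\mu(T-s))e^{-\mu T}dT=(t-s)e^{-\mu t}$ shows that $G_i(T_i,s)$ has mean zero for every fixed $s$. It is therefore the sum of the centered versions of its first two terms. The first of these is at most 1 in absolute value. The second is at most $Y_i+\mathbb EY_i$, because $\mu_i(T_i-s)_+$ is a 1-Lipschitz function of $Y_i$. Thus

$$|G_i(T_i,s)|\le2+Y_i.$$

Separating the part of $H$ that is linear in the $a_i$, we obtain $H-\hat H=X+E_1-E_2$, where

$$X=\sum_{i\ne j\in S}\theta_{ij}G_i(T_i,T_j),$$

$$E_1=\sum_{i\ne j\in S}\theta_{ij}\Big[h_i(T_i-T_j)_++\big(\psi(\mu_it)-\psi(\lambda_it)\big)\frac{t-T_j}t\Big],$$

$$E_2=\sum_{i=1}^d\lambda_i\int_0^{T_i}\big(e^{a_i(s)}-1-a_i(s)\big)\,ds.$$

The first two sums run over ordered pairs in $S$. The linear terms with $i\notin S$ cancel exactly against the corresponding terms of $\hat H$.

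The square bracket is at most $2|h_i|t$ in absolute value, so Eq. (A3) gives

$$|E_1|\le2\beta^2K.\tag{A6}$$

We also have $0\le E_2\le\beta^2\sum_i\lambda_iT_i$, and $\lambda_iT_i\le Y_i+|h_i|t$ for $i\in S$. Hence

$$\mathbb E_\nu[E_2\mid t]\le2\beta^2K.\tag{A7}$$

The variable $X$ has conditional mean zero. To bound its exponential moments, let $A$ be a uniformly random subset of $S$. Then

$$X=4\,\mathbb E_A\sum_{i\in A}Z_i,\qquad Z_i=\sum_{j\in S\setminus A}\theta_{ij}G_i(T_i,T_j).$$

Fix $A$ and the times outside $A$. The $Z_i$, $i\in A$, are then independent and centered, with $|Z_i|\le\beta(2+Y_i)$. Let $\kappa\in\{1,2\}$, so that $4\kappa\beta\le1/4$. Using $e^z\le1+z+z^2e^{|z|}/2$, we find

$$\mathbb Ee^{4\kappa Z_i}\le1+8\kappa^2\beta^2\int_0^\infty(2+y)^2e^{(2+y)/4-y}\,dy\le1+240\kappa^2\beta^2,$$

since the integral is less than 29. Multiplying over $i$ and applying Jensen's inequality to the average over $A$ gives

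$$\mathbb E_\nu[e^{\kappa X}\mid t]\le e^{240\kappa^2\beta^2m}.\tag{A8}$$

*Conclusion.* Equations (A5)–(A8) imply

$$\mathbb E_\nu V^\kappa\le e^{(240\kappa^2+10\kappa)\beta^2m},\qquad\mathbb E_\nu\log V\ge-20\beta^2m.\tag{A9}$$

The first inequality with $\kappa=1$ is the upper bound of the theorem. The second gives the lower bound by Jensen's inequality. ∎

### 3. Proof of Theorem 2

If $\beta>1/32$, Eq. (A2) shows that $\log q_0(x)$ has error at most $64\beta^2m$. The number $q_0(x)$ is the special case of Eq. (2) without interactions, and Appendix B evaluates it. This proves part 1. Part 2 follows from Eq. (A1), because $2^m\le e^{1020\beta^2m}$.

Now let $\beta\le1/32$. Part 1 follows from Theorem 1 and Appendix B. For part 2, Eq. (A9) gives

$$\frac{\mathbb E_\nu V^2}{(\mathbb E_\nu V)^2}\le e^{1020\beta^2m}\le e^m.$$

We may assume that $\delta$ is small. Appendix B provides an interval for $t$ whose complement has $\nu$-probability at most $2\delta^2e^{-m}$. By the Cauchy-Schwarz inequality, the complement contributes at most a fraction $\sqrt2\,\delta$ of $\mathbb E_\nu V$. Appendix B also provides a piecewise constant density on this interval that is within a factor $e^{O(\delta)}$ of the density of $t$.

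We draw $t$ from this density, draw the truncated exponential variables $T_j$ by inversion, and evaluate $V$. The result has mean $(1+O(\delta))\mathbb E_\nu V$ and second moment $O(\mathbb E_\nu V^2)$. By Chebyshev's inequality, the average of $O(\delta^{-2}e^{1020\beta^2m})$ draws has relative error $O(\delta)$ with probability at least $3/4$. We multiply it by $\hat q_\theta(x)$ and rescale $\delta$. ∎

### 4. Encoding a graph in a network

For a graph $G=(U,E)$, let $\mathrm{cut}(G)$ be the largest fraction of edges in a cut, and put $n=|U|+|E|$. We use the following known result [18–20].

*There is a constant $g\in(0,1)$ such that estimating $\mathrm{cut}(G)$ to within $g$ is NP-hard on graphs whose degrees are bounded by an absolute constant. The reductions from gap 3-SAT have linear size, so Gap-ETH excludes randomized time $2^{o(n)}$ for this problem.*

Introduce a variable for each vertex and each edge, and set

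$$P(z)=\frac1{4|E|}\sum_{e=uv\in E}(2z_uz_v-z_ez_u-z_ez_v).$$

This is the average of $4|E|$ signed monomials $\zeta z_uz_v$, with $\zeta=\pm1$ and distinct $u,v\in U\cup E$. On $[0,1]^n$ we have $|P|\le1$. The minimum is attained with all $z_e=1$ and, by multilinearity, with the other variables in $\{0,1\}$. Therefore

$$\min_{[0,1]^n}P=-\mathrm{cut}(G)/4.$$

We consider networks with three kinds of events.

* There are $k=nD$ *hubs*, divided into groups $C_v$ of size $D$, one for each variable. They have base rate $\lambda$ and receive no influence. For a hub state $y\in\{0,1\}^k$, let $\bar y_v$ be its average over $C_v$.
* There are $\ell$ *leaves*, which exert no influence. Leaf $i$ has rate $r_i(y)=(1\pm by_j)(1\pm by_{j'})$ for two distinct hubs $j,j'$ and some choice of the two signs.
* All remaining events have base rate $\lambda$ and no interactions.

For $0<b\le1/3$, the interaction strength is at most $3b$.

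Fix a tumor $x$. Let $L_0$ and $L_1$ be its sets of absent and present leaves, let $\ell_0=|L_0|$, and let $\phi_v$ be the fraction of $C_v$ that is present. Define

$$P^*=-\min_{0\le z_v\le\phi_v}P(z),\qquad\Delta_\iota=\max_y\Big|\sum_{i\in L_\iota}\big(r_i(y)-1-b^2P(\bar y)\big)\Big|\quad(\iota=0,1).$$

Then $0\le P^*\le1$. Both $r_i$ and $1+b^2P$ lie in $[(1-b)^2,(1+b)^2]$, so $\Delta_0\le4b\ell_0$.

**Lemma.** *Fix $A\ge1$, let $\eta$ be sufficiently small in terms of $A$, and let $0<b\le\eta$. Suppose that*

$$m\le N\le d,\qquad\ell\le\eta N,\qquad k\le\eta^3b^2N,\qquad1+\lambda d\le A\eta\ell_0.$$

*Then, with an implied constant depending only on $A$,*

$$\log\frac{q_\theta(x)}{q_0(x)}=b^2mP^*+O\Big(\eta b^2N+\frac{N\Delta_0}{\ell_0}+\Delta_1\Big).$$

*Proof.* We first study the observation time. For $|\xi|\le6\eta$, put

$$M(\xi)=\log\mathbb E_\pi e^{\xi\ell_0t},\qquad r=\rho-\xi\ell_0.$$

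Both $r$ and $r+\lambda d$ equal $(1+O(\eta))\ell_0$. Let $\mathbb E_r$ refer to the density $e^{-rt}F(t)/J(r)$. Then $M'(\xi)=\ell_0\mathbb E_rt$, and integration by parts gives

$$r\,\mathbb E_rt=1+\sum_{j\in S}\mathbb E_r\psi(\lambda_jt).$$

At least $m-\ell$ present events have base rate $\lambda$. The bounds on $\psi$ therefore imply

$$\frac{m-\ell}{r+\lambda d}\le\mathbb E_rt\le\frac{m+1}r.$$

Since $1\le\ell\le\eta N$, we obtain $M'(\xi)=m+O(\eta N)$, and hence

$$M(\xi)=\xi m+O(\eta|\xi|N).\tag{A10}$$

Next, let $y(s)$ be the hub state at time $s$. Let $R_i$ and $\bar P$ be the averages of $r_i(y(s))$ and $P(\bar y(s))$ over $s\in[0,t]$. Given $t$ and the hub times, the leaves are independent, and leaf $i$ is absent with probability $e^{-tR_i}$. The other events do not feel the interactions. Thus $q_\theta(x)/q_0(x)=\mathbb E_\pi e^W$, where

$$W=-t\sum_{i\in L_0}(R_i-1)+\sum_{i\in L_1}\big(f(R_i)-f(1)\big),\qquad f(R)=\log(1-e^{-tR}).$$

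For every $t$ we have $f'(1)=\psi(t)\in[0,1]$ and $|f''(R)|\le R^{-2}$. Since $R_i=1+O(b)$, Taylor's theorem shows that the second sum is $O(\Delta_1+b^2\ell)$. Consequently,

$$|W+b^2\ell_0t\bar P|\le t\Delta_0+O(\Delta_1+\eta b^2N).\tag{A11}$$

We always have $\bar P\ge-P^*$. Equation (A11) thus gives

$$\log\mathbb E_\pi e^W\le M\big(b^2P^*+\Delta_0/\ell_0\big)+O(\Delta_1+\eta b^2N),$$

and Eq. (A10) proves the upper bound.

For the lower bound, choose a minimizer $z$ in the definition of $P^*$ with $z_v\in\{0,\phi_v\}$ for all $v$. Consider the outcomes in which the present hubs of $C_v$ occur before $\eta t$ if $z_v=\phi_v$, and after $(1-\eta)t$ otherwise. On these outcomes, $\bar y(s)=z$ for $\eta t<s<(1-\eta)t$, so $\bar P\le-P^*+4\eta$.

Given $t$, the variables $T_j/t$ of the present hubs are independent, with densities at least $e^{-\lambda t}$ on $[0,1]$. The chosen outcomes therefore have conditional probability at least $(\eta e^{-\lambda t})^k$. By Eq. (A11),

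$$\log\mathbb E_\pi e^W\ge M\Big(b^2(P^*-4\eta)-\frac{\Delta_0+\lambda k}{\ell_0}\Big)-k\log\frac1\eta-O(\Delta_1+\eta b^2N).$$

Here $\lambda k/\ell_0\le A\eta^4b^2$ and $k\log(1/\eta)\le\eta^2b^2N$. The argument of $M$ is at most $6\eta$ in absolute value, and Eq. (A10) completes the proof. ∎

### 5. Proof of Theorem 3

Take $a$ from Eq. (3), set $w=10^{-5}ga^3$, and fix the corresponding $\alpha$. We call a tumor *saturated* if $|x|>(1-\alpha)d$. Implied constants in the estimates for a single tumor depend only on $\alpha$.

Let $\eta\le1/96$ be the reciprocal of a large integer, to be fixed below, and put

$$b=\eta\beta,\qquad\lambda=\eta^2,\qquad D=\eta^{-2},\qquad\ell=\lfloor\eta d\rfloor.$$

Let $G$ be a graph with $n\le\eta^7\beta^2d$. Then $k\le\eta^3b^2d$ and $d\ge\eta^{-5}b^{-2}$.

*The network.* Choose the hub groups and the set of leaves uniformly at random among disjoint sets of the required sizes. Independently for each leaf $i$, make the following uniform choices: a monomial $\zeta z_uz_v$ of $P$, hubs $j\in C_u$ and $j'\in C_v$, and a sign $\sigma$. Set

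$$r_i(y)=(1+\sigma by_j)(1+\sigma\zeta by_{j'}).$$

This network has all the properties required in the theorem. By Eq. (4), $\mathbb E\,r_i(y)=1+b^2P(\bar y)$.

*A single tumor.* We claim that every unsaturated $x$ satisfies

$$\mathbb E\,\Big|\log\frac{q_\theta(x)}{q_0(x)}-\frac{b^2d}4\Big(\frac md\Big)^3\mathrm{cut}(G)\Big|\le C_\alpha\eta b^2d,\tag{A12}$$

where the expectation is over the network.

The hypergeometric variable $\ell_0$ has mean at least $\alpha\ell$ and variance at most $\ell/4$. Hence

$$\Pr(\ell_0<\alpha\ell/2)\le\frac1{\alpha^2\ell}=O(\eta^4b^2).$$

By Eq. (A2), the absolute value in Eq. (A12) is always $O(bd)$, so this case contributes $O(\eta b^2d)$. In the remaining case, the lemma applies with $N=d$ and $A=8/\alpha$, and $d/\ell_0=O(1/\eta)$.

Condition on the hub groups and the set of leaves. For fixed $y$, the sum defining $\Delta_\iota$ has at most $\ell$ independent centered terms, each in an interval of length $4b$. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give

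$$\mathbb E\Delta_\iota\le\sqrt{8b^2\ell\log(2^{k+1})}\le4b\sqrt{\ell k}\le4\eta^2b^2d.$$

The expected error term of the lemma is therefore $O(\eta b^2d)$.

It remains to estimate $P^*$. Put $\phi=m/d$. Each $\phi_v$ has mean $\phi$ and variance at most $1/(4D)$, so $\mathbb E|\phi_v-\phi|\le\eta/2$. Substitute $z_v=\phi_vz'_v$ with $z'\in[0,1]^n$. Each monomial acquires a factor $\phi_u\phi_v$, which differs from $\phi^2$ by at most $|\phi_u-\phi|+|\phi_v-\phi|$. Averaging over the monomials gives

$$\mathbb E\,|P^*-\phi^2\,\mathrm{cut}(G)/4|\le\eta.$$

This proves Eq. (A12).

*The dataset.* Define

$$B=\sum_xp_x\log p_x-\sum_{x\ \rm saturated}p_x\log\hat q_\theta(x)-\sum_{x\ \rm unsaturated}p_x\log q_0(x),$$

$$\Gamma=\sum_{x\ \rm unsaturated}p_x(|x|/d)^3.$$

Jensen's inequality and Eq. (3) give $\Gamma\ge a^3-w\ge a^3/2$. We apply Theorem 1 to the saturated tumors, and Eq. (A12) with Markov's inequality to the weighted sum over the others. With probability at least $0.9$,

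$$\Big|D_{\rm KL}(\mathbf p\|\mathbf q_\theta)-B+\frac{b^2d\,\Gamma}4\,\mathrm{cut}(G)\Big|\le(2250w+10C_\alpha\eta)\,b^2d.\tag{A13}$$

Put $\tau=ga^3/32$, so that $2250w\le\tau$. Fix $\eta$ small enough for the lemma and for $10C_\alpha\eta\le\tau$, and set $c=\tau\eta^2$. By Appendix B, we can compute $B$ to within $\tau b^2d$ in polynomial time.

Suppose an algorithm returns the KL divergence to within $c\beta^2d=\tau b^2d$. Solving Eq. (A13) for $\mathrm{cut}(G)$ then gives an estimate with error at most $16\tau/\Gamma\le g$. The success probability is at least $0.9\cdot3/4>2/3$.

Given $G$, we use the smallest $d$ with $\eta^7\beta^2d\ge n$ beyond the threshold from which Eq. (3) holds. In the range of (H1), $d$ is polynomial in $n$. In the range of (H2), minimality gives $\beta^2d=O(n)$, and hence $\mathrm{poly}(d)\,e^{o(\beta^2d)}=2^{o(n)}$. This proves part 1.

*The gradient.* Keep all random choices fixed and replace $b$ by a parameter $u\in[0,b]$. The resulting networks stay in the stated class. Let $\Phi(u)$ be their KL divergence from the data, as in Eq. (1).

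Exactly $2\ell$ entries $\theta_{ij}=\log(1\pm u)$ vary, each with derivative at most 2 in absolute value. An algorithm for part 2 therefore gives $\Phi'(u)$ to within $4\ell c\beta$. Integration over $[0,b]$ turns this into an error of at most $4\eta^2c\beta^2d$.

The logarithm of each summand in Eq. (A1) has first and second derivatives $O(d)$ with respect to $u$. Thus $\Phi''=O(d^2)$, and a Riemann sum with polynomially many rational nodes adds an error of at most $c\beta^2d/4$. We compute $\Phi(0)$ to the same accuracy using Appendix B. Taking medians of repeated calls makes all derivative estimates correct simultaneously with probability at least $3/4$. We obtain $\Phi(b)$ to within $c\beta^2d$, and the preceding reduction applies. ∎

### 6. Proof of Theorem 4

Let $\eta$ be a small absolute rational constant, and put $b=\eta\beta$, $\lambda=1/d$, and $D=1$. Let $G$ have bounded degree, with $|E|\ge1/\eta$ and $n\le\eta^5\beta^2m$.

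Choose the $n$ hubs among the present events. For each of the $4|E|$ monomials $\zeta z_uz_v$, choose two absent events as leaves, with rates

$$(1+\sigma by_u)(1+\sigma\zeta by_v),\qquad\sigma=\pm1.$$

There are enough absent events, because $\ell=8|E|\le\eta m\le d-m$. Since $G$ has bounded degree, each event interacts with a bounded number of others.

We have $\Delta_0=0$ by Eq. (4), and $\Delta_1=0$ because no leaf is present. All $\phi_v$ equal 1. The lemma, with $N=m$ and $A=1$, gives

$$\log\frac{q_\theta(x)}{q_0(x)}=\frac{b^2m}4\big(\mathrm{cut}(G)+O(\eta)\big).$$

Fix $\eta$ so that the term $O(\eta)$ is at most $g/2$ in absolute value, and set $c=g\eta^2/16$. Values of $\log q_\theta(x)$ and $\log q_0(x)$, each accurate to within $c\beta^2m$, then determine $\mathrm{cut}(G)$ to within $g$. The second value is supplied by Appendix B. Choosing $d$ as in the previous proof establishes (H1) and (H2). ∎

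## Appendix B: Evaluating the integral

Let $\beta=\beta(\theta)\le1/32$ and $m\ge1$, and write $\omega(t)$ for the integrand of Eq. (2). The density of $t$ under $\nu$ is $\omega(t)/\hat q_\theta(x)$. Set

$$\delta'=\delta^2e^{-m},\qquad t_0=\frac{\delta'e^{-m-3}}\rho,\qquad t_1=\frac{4(m+\log(1/\delta'))}\rho.$$

Equation (A4) gives $\nu(t>t_1)\le\delta'$. By Eq. (A3) and the monotonicity of $F$,

$$\omega(t)\le e^{\beta(m+1)}F(1/\rho)\quad(t\le1/\rho),\qquad\hat q_\theta(x)\ge\frac{e^{-\beta m-2}F(1/\rho)}{2\rho}.$$

The density of $t$ is therefore at most $\rho e^{m+3}$ on $[0,1/\rho]$, and $\nu(t<t_0)\le\delta'$.

Write each factor of the product in Eq. (2) as

$$\lambda_jt\int_0^1e^{-\lambda_jtv+th_j(t)(1-v)}\,dv.$$

Differentiation gives

$$t\,(\log\omega)'=m-\rho t-\sum_{j\in S}\mathbb E_\nu[\lambda_jT_j\mid t]+\sum_{j\in S}(th_j)'\,\mathbb E_\nu[t-T_j\mid t].$$

The first sum is at most $2K$, as in the derivation of Eq. (A7). The bound $|u\psi'(u)|\le1$ gives $\sum_jt|(th_j)'|\le\beta K$. Hence $|t(\log\omega)'|\le4K$.

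On $[t_0,t_1]$, the function $\log\omega$ is thus Lipschitz in $\log t$ with constant $O(m+\log(1/\delta))$. The length $\log(t_1/t_0)$ obeys the same bound. A geometric grid with $\mathrm{poly}(m,1/\delta)$ points therefore yields a step function within a factor $e^\delta$ of $\omega$ on this interval. For small $\delta$, its integral is $(1+O(\delta))\hat q_\theta(x)$, and its normalization is the sampling density used in Appendix A3.

In the reductions, all rates lie in $[1/d,2]$. The grid values can then be computed to the required relative accuracy with polynomially many bits.

## References

[1] S. Pfahler, P. Georg, R. Schill, M. Klever, L. Grasedyck, R. Spang, and T. Wettig, Taming numerical imprecision by adapting the KL divergence to negative probabilities, arXiv:2312.13021 (2023).

[2] R. Schill, S. Solbrig, T. Wettig, and R. Spang, Modelling cancer progression using Mutual Hazard Networks, Bioinformatics 36, 241 (2020).

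[3] P. Georg, Ph.D. thesis, University of Regensburg (2022), as cited in [1].

[4] R. Schill, *Mutual Hazard Networks: Markov chain models of cancer progression*, Ph.D. thesis, University of Regensburg (2022).

[5] A. Gotovos, R. Burkholz, J. Quackenbush, and S. Jegelka, Scaling up continuous-time Markov chains helps resolve underspecification, NeurIPS (2021), arXiv:2107.02911.

[6] U. Nodelman, C. R. Shelton, and D. Koller, Continuous time Bayesian networks, UAI (2002).

[7] L. Sturlaugson and J. W. Sheppard, Inference complexity in continuous time Bayesian networks, UAI (2014).

[8] I. Cohn, T. El-Hay, N. Friedman, and R. Kupferman, Mean field variational approximation for continuous-time Bayesian networks, J. Mach. Learn. Res. 11, 2745 (2010).

[9] Y. Fan, J. Xu, and C. R. Shelton, Importance sampling for continuous time Bayesian networks, J. Mach. Learn. Res. 11, 2115 (2010).

[10] D. Linzner and H. Koeppl, Cluster variational approximations for structure learning of continuous-time Bayesian networks from incomplete data, NeurIPS (2018).

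[11] M. Kearns and L. Saul, Large deviation methods for approximate probabilistic inference, UAI (1998).

[12] V. Jain, F. Koehler, and E. Mossel, The mean-field approximation: information inequalities, algorithms, and complexity, COLT (2018).

[13] T. Plefka, Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, J. Phys. A 15, 1971 (1982).

[14] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[15] M. Jerrum and A. Sinclair, Polynomial-time approximation algorithms for the Ising model, SIAM J. Comput. 22, 1087 (1993).

[16] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128 (2016).

[17] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, ICALP (2017).

[18] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. Syst. Sci. 43, 425 (1991).

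[19] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45, 501 (1998).

[20] P. Berman and M. Karpinski, On some tighter inapproximability results, ICALP (1999).
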